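# A Complexity Dichotomy for Training Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Some linear neural networks can be trained to optimality by a singular value decomposition, while training general architectures is ∃ℝ-complete. We locate the boundary of tractability for every class of architectures that is closed under increasing layer widths. If all architectures in the class satisfy a simple graph condition, which we call being *decoupled*, then training under squared loss is polynomial-time solvable. If a single architecture violates the condition, then the optimal loss is NP-hard to approximate within a factor $1+\gamma$, where $\gamma>0$ is an absolute constant. The classification allows arbitrary depth, branching and skip connections, and the condition can be tested in polynomial time. We also answer two questions of Brand, Ganian and Rocton: training is polynomial-time solvable with constantly many non-input neurons, but is ∃ℝ-complete on architectures of treewidth two.

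## 1 Introduction

A neural network is usually designed in two steps. One first draws a diagram saying which layers feed into which, and then assigns a width to each layer. The diagram may have several input branches, several output heads and skip connections. Which diagrams can be trained to optimality efficiently, whatever their widths?

For ReLU activations, a single neuron with many inputs is already NP-hard to train (Goel et al., 2021). The training problem for linear activations, Lin-NNT, has a richer landscape. A chain of dense layers is handled by reduced-rank regression, whereas general architectures are ∃ℝ-complete (Abrahamsen et al., 2021). Brand, Ganian and Rocton (2023) found a further tractable family, the architectures supplied with an *untangling*, and named an exact boundary between tractable and intractable cases as the long-term goal. The known lower bounds say little about that boundary for a fixed diagram, because they encode a hard instance in an unbounded number of differently wired neurons.

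**Contributions.** Our main result (Theorem 12) determines the boundary for all *scalable* classes, that is, classes closed under replacing a node by several copies with the same neighbors. In particular, it classifies every fixed diagram. Informally, an architecture is *decoupled* if, apart from input–output pairs joined by an edge,

1. each output sees all of its inputs through the same bottlenecks; and
2. two outputs that draw on an input through a common neuron have the same bottlenecks and the same directly attached inputs.

Training a decoupled architecture splits into independent reduced-rank regressions, even when these regressions must share neurons. For *every* other architecture, suitable widths make the optimal loss NP-hard to approximate within $1+\gamma$, and $\gamma$ does not depend on the architecture. So, unless P = NP, a scalable class is either trainable by linear algebra or has no polynomial-time approximation scheme. Two hidden blocks, or one hidden block and one direct input–output connection, already suffice for hardness.

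We also settle two questions of Brand et al. about classes that are not scalable. Lin-NNT is polynomial-time solvable when the number of non-input neurons is bounded (Theorem 13). It is ∃ℝ-complete for treewidth two, even with two output neurons (Theorem 14).

**Paper Organization.** Sections 2 and 3 give definitions and earlier work. Section 4 contains the algorithm. Section 5 proves the hardness of two matrix problems, and Section 6 finds one of them inside every architecture that is not decoupled. Section 7 treats the two remaining questions.

## 2 Preliminaries

**Graphs.** An *architecture* is a directed acyclic graph without isolated vertices. Its sources are *inputs*, its sinks are *outputs*, and its other vertices are *hidden neurons*. Given an architecture $H$ and positive integer widths $\omega(v)$, the *widening* $H[\omega]$ replaces each vertex $v$ by a *block* of $\omega(v)$ copies, and each edge by all edges between the corresponding blocks. Inputs and outputs are widened too. A class is *scalable* if it contains all widenings of its members.

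**Matrices.** We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Projections are orthogonal, and $P_Z$ is the projection onto a subspace $Z$. A *reflection* is a matrix $2P-I$ with $P$ a projection.

**Neural Networks.** With real edge weights, biases and identity activations, an architecture computes a map $x\mapsto Wx+b$. The entry $W_{ji}$ is the total weight of the paths from $i$ to $j$, where the weight of a path is the product of its edge weights. We call such a matrix $W$ *realizable*. The output biases can produce any $b$.

**Training Neural Networks.** An instance of Lin-NNT consists of an architecture and rational samples, of total encoding length $\mathcal L$. The goal is to minimize the sum of squared errors. Write the samples as the columns of $X$ and $Y$. After centering them, the optimal loss is
$$\mathrm{opt}=\inf\{\|Y-WX\|^2 : W\text{ realizable}\}.$$
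Conversely, for arbitrary $X,Y$, adding the negative of every sample makes $b=0$ optimal and doubles this objective. We therefore work with the matrix form throughout.

Optimal weights can be irrational even for one dense hidden layer. We call Lin-NNT *polynomial-time solvable* on a class if rational weights of loss at most $\mathrm{opt}+\varepsilon$ can be found in time $\mathrm{poly}(\mathcal L,\log(1/\varepsilon))$. It is *NP-hard to approximate within $1+\gamma$* if, given a rational $\theta\ge1$, it is NP-hard to distinguish $\mathrm{opt}\le\theta$ from $\mathrm{opt}\ge(1+\gamma)\theta$.

## 3 Synopsis of Known Results

### 3.1 Algorithms

A chain of dense layers realizes exactly the matrices of bounded rank. Its training problem is reduced-rank regression, which stays explicitly solvable when unrestricted regressors are added (Anderson, 1951; Baldi and Hornik, 1989). An untangling makes every matrix consistent with reachability realizable, so that training becomes least squares (Brand et al., 2023). For one hidden layer and $X=I$, Le et al. (2023) give sufficient conditions under which blockwise singular value decompositions are optimal. For recent progress on the ReLU question of Brand et al., see Myrisiotis (2026).

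Essentially the same model as our widenings appears in signal processing, under the name *linear transform networks* (Goela and Gastpar, 2012). It includes the distributed Karhunen–Loève transform (Gastpar et al., 2006) and task-aware network coding (Cheng et al., 2023). That literature provides iterative methods, bounds on the loss and solutions of special cases.

### 3.2 Lower Bounds

Abrahamsen et al. (2021) prove ∃ℝ-completeness with one sparse hidden layer and three outputs. Gillis and Glineur (2011) prove NP-hardness of rank-one approximation with missing entries, and Le et al. (2023) transfer this to factorization with prescribed supports. Viewed as networks, all these instances have unboundedly many distinct neighborhoods. Lai et al. (2025) show that general quadratic optimization over projections is NP-hard. We will need a constant gap for an objective specified by only two matrices.

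### 3.3 Relation to Our Results

To our knowledge, no earlier work gives a necessary and sufficient condition for efficient training. We borrow three ideas. The use of generic weights to attain several cut bounds at once comes from algebraic network coding (Koetter and Médard, 2003). Lemma 10 is a real matrix version of the two-terminal capacity theorem of Erez and Feder (2003), Ngai and Yeung (2004), and Ramamoorthy and Wesel (2009). Lemma 5 lets an expanding group act by conjugation, as in constructions of quantum expanders (Harrow, 2008).

## 4 Training Decoupled Networks

An input $i$ and an output $j$ form a *direct* pair if $ij$ is an edge. They form an *indirect* pair if $ij$ is not an edge but $j$ is reachable from $i$. Let $\mathrm{Dir}(j)$ and $\mathrm{Ind}(j)$ be the corresponding sets of inputs. For an indirect pair $(i,j)$:

- a *cut* is a set of hidden neurons meeting every $i$–$j$ path;
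- the *entrance* $\mathrm{En}(i,j)$ consists of the out-neighbors $u$ of $i$ such that some $u$–$j$ path contains no other out-neighbor of $i$;
- the *exit* $\mathrm{Ex}(i,j)$ consists of the in-neighbors $v$ of $j$ such that some $i$–$v$ path contains no other in-neighbor of $j$.

**Definition 1.** An architecture is *decoupled* if the following hold.

- **(D1)** For each output $j$, the set $\mathrm{En}(i,j)$ is the same for all $i\in\mathrm{Ind}(j)$.
- **(D2)** If $(i,j)$ and $(i,j')$ are indirect pairs whose entrances intersect, then $\mathrm{Ex}(i,j)=\mathrm{Ex}(i,j')$ and $\mathrm{Dir}(j)=\mathrm{Dir}(j')$.

Otherwise it is *coupled*.

Both conditions can be checked by reachability tests. Paths in $H[\omega]$ project to paths in $H$, and paths in $H$ lift to $H[\omega]$. Hence widening replaces entrances and exits by their blocks, and $H[\omega]$ is decoupled if and only if $H$ is.

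Every diagram with one input block and one output block is decoupled. An architecture with one hidden layer and no direct pairs is decoupled exactly when any two hidden neurons with a common output have identical neighborhoods. The following small diagrams are coupled.

| Diagram | Edges | Violates |
|---|---|---|
| Two towers | $x_1\to h_1\to y$, $\;x_2\to h_2\to y$ | (D1) |
| Late input | $x_1\to h_1\to h_2\to y$, $\;x_2\to h_2$ | (D1) |
| Private head | $x\to h_1\to h_2\to y_1$, $\;h_1\to y_2$ | (D2) |
| Side input | $x_1\to h\to y_1$, $\;h\to y_2$, $\;x_2\to y_2$ | (D2) |

We first relate entrances and exits to cuts.

**Lemma 2.** *(a) Indirect pairs with the same cuts have the same entrance and the same exit. (b) Indirect pairs with the same output and entrance have the same cuts. So do indirect pairs with the same input and exit.*

*Proof.* A *route* for $(i,j)$ is a minimal set of hidden neurons containing the interior of an $i$–$j$ path. Routes are the minimal sets whose complement among the hidden neurons is not a cut, so the cuts determine the routes. By minimality, only the topologically first neuron of a route is an out-neighbor of $i$, and this neuron lies in $\mathrm{En}(i,j)$. Conversely, a route contained in a path witnessing $u\in\mathrm{En}(i,j)$ must start at $u$. Thus the entrance is the set of first neurons of routes. Symmetrically, the exit is the set of last neurons. This proves (a).

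The last out-neighbor of $i$ on any $i$–$j$ path lies in $\mathrm{En}(i,j)$, and every path from $\mathrm{En}(i,j)$ to $j$ extends to an $i$–$j$ path. So the cuts are the sets of hidden neurons meeting all paths from $\mathrm{En}(i,j)$ to $j$. This and its mirror image prove (b). ∎

Let $G=(V,E)$ be decoupled. For an output $j$ with $\mathrm{Ind}(j)\neq\emptyset$, let $\mathrm{En}(j)$ be the entrance given by (D1). Write $j\sim j'$ if $\mathrm{Ind}(j)$ meets $\mathrm{Ind}(j')$ and $\mathrm{En}(j)$ meets $\mathrm{En}(j')$. In that case (D2) and Lemma 2 give $\mathrm{En}(j)=\mathrm{En}(j')$ and $\mathrm{Dir}(j)=\mathrm{Dir}(j')$. Every $i\in\mathrm{Ind}(j)$ then reaches $j'$ through the entrance and is not in $\mathrm{Dir}(j')$. By symmetry, $\mathrm{Ind}(j)=\mathrm{Ind}(j')$.

Hence $\sim$ is an equivalence relation, and we call its classes *groups*. For a group $\sigma$, all pairs in $\mathrm{Ind}(\sigma)\times\sigma$ have the same cuts, the same entrance $\mathrm{En}(\sigma)$ and the same exit $\mathrm{Ex}(\sigma)$. Let $r_\sigma$ be the minimum size of these cuts. Different groups may share neurons, but the next lemma shows that they never compete for them.

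**Lemma 3.** *A matrix $W$ is realizable in a decoupled architecture if and only if $W_{ji}=0$ whenever $j$ is unreachable from $i$, and*
$$\operatorname{rank}W[\sigma,\mathrm{Ind}(\sigma)]\le r_\sigma\quad\text{for every group }\sigma.$$
*For rational such $W$, rational weights realizing it can be computed in polynomial time.*

*Proof.* The conditions are necessary, since $W[\sigma,\mathrm{Ind}(\sigma)]$ factors through a minimum cut. For sufficiency we choose the weights in three steps.

*Edges between hidden neurons.* For weights $a$ on these edges, define a matrix $M_\sigma(a)$ with rows $\mathrm{Ex}(\sigma)$ and columns $\mathrm{En}(\sigma)$. Its $(v,u)$ entry is the total weight of the $u$–$v$ paths that meet $\mathrm{En}(\sigma)$ only in $u$, a trivial path having weight 1. By Menger's theorem, there are $r_\sigma$ disjoint routes. Let $a^\sigma$ be 1 along these routes and 0 elsewhere. Then $M_\sigma(a^\sigma)$ has an identity submatrix of order $r_\sigma$.

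Number the groups $1,\dots,g$, and let $a(t)$ be the polynomial curve of degree less than $g$ with $a(\sigma)=a^\sigma$. For each group, the corresponding minor of $M_\sigma(a(t))$ is a nonzero polynomial of degree at most $|V|^3$. Trying $t=0,\dots,|V|^4$ therefore finds weights with $\operatorname{rank}M_\sigma\ge r_\sigma$ for all groups at once. Gaussian elimination gives factorizations
$$W[\sigma,\mathrm{Ind}(\sigma)]=L_\sigma M_\sigma Z_\sigma.$$

*Edges from inputs to hidden neurons.* Let $z_i(u)$ be the coefficient of $x_i$ in the function computed at $u$. Going through the hidden out-neighbors $u$ of $i$ in topological order, we can prescribe each $z_i(u)$ by choosing the weight of $iu$. By the definition of $\sim$, the groups with $i\in\mathrm{Ind}(\sigma)$ have pairwise disjoint entrances. So we can arrange, for all these groups, that $z_i|_{\mathrm{En}(\sigma)}$ is column $i$ of $Z_\sigma$. Every path from $i$ to $\mathrm{Ex}(\sigma)$ meets $\mathrm{En}(\sigma)$. Splitting it at its last neuron in $\mathrm{En}(\sigma)$ shows that
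$$z_i|_{\mathrm{Ex}(\sigma)}=M_\sigma\, z_i|_{\mathrm{En}(\sigma)}.$$

*Edges into outputs.* Put $L_\sigma$ on the edges from $\mathrm{Ex}(\sigma)$ to $\sigma$, all of which exist. Put 0 on the other edges from hidden neurons to outputs. The entries of all indirect pairs are now correct. The edge of a direct pair affects only that pair's entry, so we use it to correct that entry. ∎

**Theorem 4.** *Lin-NNT is polynomial-time solvable on the class of all decoupled architectures.*

*Proof.* By Lemma 3, both the loss and the constraints separate over the groups and the remaining outputs. Each remaining output is an ordinary least-squares problem.

For a group $\sigma$, let $\Pi$ project onto the orthogonal complement of the rows of $X_{\mathrm{Dir}(\sigma)}$, and put $X'=X_{\mathrm{Ind}(\sigma)}\Pi$. After optimizing the direct entries, we must minimize $\|Y_\sigma\Pi-W'X'\|^2$ subject to $\operatorname{rank}W'\le r_\sigma$. Let $W_0$ be a rational unconstrained minimizer. The objective is a constant plus $\|W_0X'-W'X'\|^2$. By the Eckart–Young theorem, $W'=QQ^TW_0$ is optimal, where $Q$ consists of the leading $\min(r_\sigma,|\sigma|)$ left singular vectors of $W_0X'$.

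An approximate singular value decomposition with error $2^{-b}$ can be computed in time $\mathrm{poly}(\mathcal L,b)$, and using its rational $Q$ preserves the rank bound exactly. Lemma 3 turns the resulting matrix into weights. ∎

## 5 Optimizing over Pairs of Subspaces

A fixed diagram lets training choose only a constant number of subspaces. We show that two subspaces are enough to encode Max-Cut with a constant gap. Throughout this section, $O(\cdot)$ hides absolute constants only. We use two published results.

- **Max-Cut** (Berman and Karpinski, 1999). There is $\eta_0\in(0,1)$ for which the following is NP-hard. Given an $n$-vertex graph of maximum degree 3 and an integer $0\le u_0\le 3n/2$, distinguish whether some bipartition leaves at most $u_0$ edges uncut, or every bipartition leaves at least $u_0+\eta_0n$ edges uncut. By taking two copies of the graph, we may assume that the bipartition in the first case has equal sides.
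- **Property (T)** (Kazhdan, 1967; see Bekka et al., 2008). Let $g_1,\dots,g_6$ be the elementary matrices $I+E_{ab}$, $a\ne b$, which generate $\mathrm{SL}_3(\mathbb Z)$. In every orthogonal representation of this group, each vector $v$ is within distance $O(\max_t\|g_tv-v\|)$ of an invariant vector.

The first lemma replaces $n$ separate constraints by seven matrix constraints.

**Lemma 5.** *Given $n$ and $m_0$, one can construct in time $\mathrm{poly}(n,m_0)$ an integer $m\ge m_0$ and signed permutation matrices $O_1,\dots,O_7$ of order $nm$ with the following properties. Each $O_t$ commutes with $D(x)=\operatorname{diag}(x)\otimes I_m$ for all $x\in\mathbb R^n$. For every $R$ with $\|R\|_{\rm op}\le1$, there is $x\in[-1,1]^n$ such that*
$$\|R-D(x)\|=O\Big(\sqrt n+\sum_t\|RO_t-O_tR\|\Big).$$

*Proof.* Choose a prime $p$ of polynomial size with $m=p^2+p+1\ge\max(m_0,2n)$. The group $\mathrm{SL}_3(\mathbb Z)$ acts 2-transitively on the $m$ points of the projective plane over $\mathbb F_p$. For $t\le6$, let $O_t=I_n\otimes\pi_t$, where $\pi_t$ is the permutation matrix of $g_t$. A Hadamard code of length in $(m/2,m]$, padded with ones, gives vectors $s_1,\dots,s_n\in\{\pm1\}^m$ at pairwise Hamming distance at least $m/4$. Let $O_7=\bigoplus_v\operatorname{diag}(s_v)$. All seven matrices commute with $D(x)$.

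Let $\delta$ denote the expression inside $O(\cdot)$ in the statement. The group acts on matrices by conjugation, and the invariant matrix nearest to $R$ is the average $\bar R$ of its conjugates. Thus $\|\bar R\|_{\rm op}\le1$, and property (T) gives $\|R-\bar R\|=O(\delta)$. By 2-transitivity,
$$\bar R=R'\otimes(I-J)+R''\otimes J,$$
where $J$ projects onto the constant vectors and $\|R'\|_{\rm op},\|R''\|_{\rm op}\le1$. Since $\|(R''-R')\otimes J\|\le2\sqrt n$, we get $\|R-R'\otimes I\|=O(\delta)$.

Consequently, the commutator of $O_7$ and $R'\otimes I$ has norm $O(\delta)$. Its block $(u,v)$ is $R'_{uv}\operatorname{diag}(s_u-s_v)$, which for $u\ne v$ has squared norm at least $m(R'_{uv})^2$. So the off-diagonal blocks of $R'\otimes I$ have total norm $O(\delta)$. Take $x_v=R'_{vv}$. ∎

For symmetric matrices $A,B$ and projections $P,P'$, put $C=(AB+BA)/2$ and
$$\varphi(P,P')=\operatorname{tr}(PAP'B)-\tfrac12\operatorname{tr}\big(C(P+P')\big).$$

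**Lemma 6.** *There is $\eta\in(0,1)$ such that the following is NP-hard. Given symmetric rational $A,B$ of order $N=2k$ and operator norm at most 1, and a rational $\tau$ with $|\tau|\le N$, distinguish between:*

- *Yes: $\varphi(P,P)\ge\tau$ for some projection $P$ of rank $k$.*
- *No: $\varphi(P,P')\le\tau-\eta N$ for all projections $P,P'$.*

*Proof.* Take a Max-Cut instance as above. For $x\in\{\pm1\}^n$, let $u(x)$ be the number of uncut edges. Let $\mu$ be a large integer constant, fixed below. Apply Lemma 5 with $m_0=\mu^2$, and set $O_8=I$. Let $K$ be the adjacency matrix tensored with $I_m$. Then $\|K\|_{\rm op}\le3$ and
$$\|D(x)K+KD(x)\|^2=8m\,u(x).$$

We define symmetric matrices $U,V$ of order $N=10nm$, each made of $10\times10$ blocks. Let $U=\mu^2\operatorname{diag}(I,2I,\dots,10I)$. The nonzero blocks of $V$ are
$$V_{1,2}=K,\qquad V_{1,t+2}=\mu I,\qquad V_{t+2,2}=\mu O_t\qquad(1\le t\le8),$$
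together with their transposes. Thus $\|V\|_{\rm op}\le16\mu+3$. For reflections $R=2P-I$ and $R'=2P'-I$, let
$$\Psi(R,R')=\|RU-UR'\|^2+\|RV+VR'\|^2.$$

Suppose $x$ is balanced and $u(x)\le u_0$. The reflection
$$R=\operatorname{diag}(D(x),D(x),-D(x),\dots,-D(x))$$
has trace zero and satisfies $\Psi(R,R)=16m\,u(x)\le16mu_0$.

Conversely, suppose $\Psi(R,R')\le16mu_0+8\eta_0nm$, which is $O(N)$. Put $\delta=\sqrt N/\mu$. Block $(s,t)$ of $RU-UR'$ and the transpose of block $(t,s)$ are
$$\mu^2(tR_{st}-sR'_{st})\quad\text{and}\quad\mu^2(sR_{st}-tR'_{st}).$$
For $s\ne t$ these two combinations determine $R_{st}$ and $R'_{st}$. For $s=t$ they determine $R_{ss}-R'_{ss}$. Hence both $R$ and $R'$ are within $O(\delta/\mu)$ of $R^\circ=\operatorname{diag}(R_1,\dots,R_{10})$, where $R_s=R_{ss}$. It follows that $\|R^\circ V+VR^\circ\|\le\sqrt\Psi+O(\delta)$. The square of the left side is
$$2\|R_1K+KR_2\|^2+2\mu^2\sum_{t=1}^8\big(\|R_1+R_{t+2}\|^2+\|R_{t+2}O_t+O_tR_2\|^2\big).\tag{1}$$
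Therefore $\|R_1O_t-O_tR_2\|=O(\delta)$ for every $t$. The case $t=8$ gives $\|R_1-R_2\|=O(\delta)$. Since $\sqrt n\le\delta$, Lemma 5 now gives $x\in[-1,1]^n$ such that $R_1$ and $R_2$ are within $O(\delta)$ of $D(x)$.

The first $nm$ rows of $R$ are unit vectors, and together they are within $O(\delta)$ of $(D(x),0,\dots,0)$. So $m\sum_v(1-|x_v|)^2=O(\delta^2)$, and we may round $x$ to $\{\pm1\}^n$. The first term of (1) then gives $\sqrt{16m\,u(x)}\le\sqrt\Psi+O(\delta)$, that is,
$$16m\,u(x)\le\Psi+O(N/\mu).$$
For a sufficiently large constant $\mu$, this implies $u(x)<u_0+\eta_0n$. Hence in a no-instance, $\Psi>16mu_0+8\eta_0nm$ for all reflections.

Finally, take $A=U+V$ and $B=U-V$. Then $C=U^2-V^2$, and transposition shows $\operatorname{tr}(PUP'V)=\operatorname{tr}(PVP'U)$. Expanding gives
$$2\varphi(P,P')=\|PV-VP'\|^2-\|PU-UP'\|^2.$$
By the parallelogram law, $8\varphi(P,P')=4\|V\|^2-\Psi(R,R')$. Set $\tau=\|V\|^2/2-2mu_0$. The gap in $\varphi$ is $\eta_0N/10$. Dividing $A$ and $B$ by $30\mu^2$, and $\tau$ by $(30\mu^2)^2$, completes the proof. ∎

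We next obtain $\varphi$ as the first-order term of two least-squares problems. If $P=P_Z$ and $\|E\|_{\rm op}\le1/4$, then in operator norm
$$P_{(I+E)Z}=P+(I-P)EP+PE^T(I-P)+O(\|E\|_{\rm op}^2).\tag{2}$$
This follows by expanding $F(F^TF)^{-1}F^T$, where $F=(I+E)Q$ and the columns of $Q$ are an orthonormal basis of $Z$.

**Lemma 7 (separate ranks).** *There is $\gamma_1>0$ such that the following is NP-hard. Given $N=2k$, rational $X,Y$ of order $2N$ with $\|X-I\|_{\rm op}\le1/2$, and $\theta\ge1$, distinguish whether*
$$\min\big\{\|Y-(W_1\;W_2)X\|^2 : W_s\in\mathbb R^{2N\times N},\ \operatorname{rank}W_s\le k\big\}$$
*is at most $\theta$ or at least $(1+\gamma_1)\theta$.*

*Proof.* Start from Lemma 6. For a small rational constant $\varepsilon>0$, set
$$E=\begin{pmatrix}0&-\varepsilon A\\0&0\end{pmatrix},\qquad X=(I+E)^T,\qquad M=2I+\frac12\begin{pmatrix}-\varepsilon C&B\\B&\varepsilon C\end{pmatrix}.$$
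The matrix $M$ is positive definite. For now let $Y=M^{1/2}$.

Fix $k$-dimensional spaces $Z_1,Z_2$, with projections $P,P'$, that are to contain the rows of $W_1,W_2$. The rows of $(W_1\;W_2)X$ then range freely over $Z=(I+E)(Z_1\oplus Z_2)$. The least loss is $\operatorname{tr}(M(I-P_Z))$, which by (2) equals
$$2N+\tfrac\varepsilon2\operatorname{tr}(CP)-\tfrac\varepsilon2\operatorname{tr}(CP')+\varepsilon\operatorname{tr}\big(B(I-P)AP'\big)+O(\varepsilon^2N).$$
Since $\operatorname{tr}(BAP')=\operatorname{tr}(CP')$, this is $2N-\varepsilon\varphi(P,P')+O(\varepsilon^2N)$.

Choose $\varepsilon$ so that the error is at most $\varepsilon\eta N/8$, and put $\theta=2N-\varepsilon\tau+\varepsilon\eta N/4$. The minimum is at most $\theta-\varepsilon\eta N/8$ in a yes-instance and at least $\theta+5\varepsilon\eta N/8$ in a no-instance. Moreover, $N\le\theta\le4N$. The square root of the loss is 1-Lipschitz in $Y$, so replacing $Y$ by a rational approximation within a small constant distance preserves a constant relative gap. ∎

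For nonnegative integers $p,q,c$, let $\mathcal M(p,q,c)$ be the set of pairs $(W_1,W_2)$ of matrices with equally many columns such that
$$\operatorname{rank}W_1\le p+c,\qquad\operatorname{rank}W_2\le q+c,\qquad\operatorname{rank}\begin{pmatrix}W_1\\W_2\end{pmatrix}\le p+q+c.$$
One may think of $p$ and $q$ as private capacities and of $c$ as a common capacity. The constraint in Lemma 7 says that $(W_1^T,W_2^T)\in\mathcal M(k,k,0)$.

**Lemma 8 (nested ranks).** *There is $\gamma_2>0$ such that the following is NP-hard. Given $N=2k$, rational $Y_1,Y_2$ of order $2N$, a rational basis of an $N$-dimensional space $L\subset\mathbb R^{2N}$, and $\theta\ge1$, distinguish between:*

- *Yes: there are a $k$-dimensional space $Z$ and matrices $W_1,W_2$, with rows in $Z$ and $Z+L$ respectively, such that $\|Y_1-W_1\|^2+\|Y_2-W_2\|^2\le\theta$.*
- *No: this loss is at least $(1+\gamma_2)\theta$ for all $(W_1,W_2)\in\mathcal M(0,N,k)$.*

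*Proof.* Start again from Lemma 6. Identify $\mathbb R^N$ with the first $N$ coordinates of $\mathbb R^{2N}$, and let $\Pi$ project onto it. For a small rational constant $\varepsilon$, put $\nu=\varepsilon^{-2}$ and
$$S=I+2\varepsilon A,\qquad L=\{(Sx,x):x\in\mathbb R^N\},\qquad J=(I+S^2)^{-1/2}\,(I\;\;{-S}).$$
Then $JJ^T=I$ and $\ker J=L$. Define
$$B_1=\operatorname{diag}(-B,0),\quad B_2=J^T(I+B)J,\quad Y_1=(\nu\Pi+B_1)^{1/2},\quad Y_2=(\nu P_L+B_2)^{1/2}.$$

A pair lies in $\mathcal M(0,N,k)$ exactly when its rows lie in nested spaces $Z_1\subset Z_2$ of dimensions $k$ and $N+k$. Let $P_1,P_2$ be their projections, and put $\alpha=k-\operatorname{tr}(\Pi P_1)\ge0$ and $\beta=N-\operatorname{tr}(P_LP_2)\ge0$. The least loss for these spaces is
$$\ell(Z_1,Z_2)=\nu k+N+\nu(\alpha+\beta)-\operatorname{tr}(B_1P_1)-\operatorname{tr}(B_2P_2).\tag{3}$$

First let $Z_1=Z\subset\mathbb R^N$ and $Z_2=Z+L$, so that $\alpha=\beta=0$. We have $JP_2J^T=P_{JZ}$. Also $JZ=(I+E)Z$ for
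$$E=\sqrt2\,(I+S^2)^{-1/2}-I=-\varepsilon A+O(\varepsilon^2).$$
With $P$ the projection of $\mathbb R^N$ onto $Z$, equation (2) gives $\operatorname{tr}(BP_{JZ})-\operatorname{tr}(BP)=2\varepsilon\varphi(P,P)+O(\varepsilon^2N)$. Hence
$$\ell(Z,Z+L)=(\nu+1)k-2\varepsilon\varphi(P,P)+O(\varepsilon^2N).\tag{4}$$

Now let $Z_1\subset Z_2$ be arbitrary, and choose a $k$-dimensional $Z\subset\mathbb R^N$ containing $\Pi Z_1$. Working in $\mathbb R^{2N}$, we have $P_ZP_1=\Pi P_1$, so $\operatorname{tr}((I-P_1)P_Z)=\alpha$.

Since $\|S\|_{\rm op}\le2$, unit vectors in $Z$ and $L$ have inner product at most $2/\sqrt5<0.9$. The nonzero eigenvalues of $P_Z+P_L$ are therefore at least $0.1$, and $P_{Z+L}\preceq10(P_Z+P_L)$. Using $Z_1\subset Z_2$, we get
$$\operatorname{tr}\big((I-P_2)P_{Z+L}\big)\le10(\alpha+\beta).$$
Projections $Q,Q'$ of equal rank satisfy $\|Q-Q'\|^2=2\operatorname{tr}((I-Q)Q')$. Thus $P_1$ and $P_2$ are within $O(\sqrt{\alpha+\beta})$ of $P_Z$ and $P_{Z+L}$. As $\|B_1\|,\|B_2\|=O(\sqrt N)$, equation (3) yields
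$$\ell(Z_1,Z_2)-\ell(Z,Z+L)\ \ge\ \nu(\alpha+\beta)-O\big(\sqrt{N(\alpha+\beta)}\big)\ \ge\ -O(\varepsilon^2N).$$

Together with (4), this separates yes- and no-instances by $2\varepsilon\eta N-O(\varepsilon^2N)$. Take $\theta=(\nu+1)k-2\varepsilon\tau+\varepsilon\eta N/4$, which is at most a constant times $N$. Fixing $\varepsilon$ and rounding $Y_1,Y_2$ as in Lemma 7 finishes the proof. ∎

An architecture need not offer exactly the capacities $(k,k,0)$ or $(0,N,k)$, so we must be able to use up any surplus. Let $t'=(p',q',c')$ be a triple of nonnegative integers and let $\Lambda>0$. The *$t'$-padding* of a pair $(Y_1,Y_2)$ is formed as follows. Append zero columns indexed by a set $F=F_1\cup F_2$, where
$$|F_1\setminus F_2|=p',\qquad|F_2\setminus F_1|=q',\qquad|F_1\cap F_2|=c'.$$
Then append to $Y_s$ the rows $\Lambda e_f$ for $f\in F_s$. Padding preserves distances and maps $\mathcal M(t)$ into $\mathcal M(t+t')$. The next lemma is an approximate converse.

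**Lemma 9.** *Let $\widetilde W\in\mathcal M(t+t')$ be within distance $\rho\le\Lambda/2$ of a $t'$-padded pair. Then the restriction of $\widetilde W$ to the original rows and columns is within $20\rho^2/\Lambda$ of $\mathcal M(t)$.*

*Proof.* Write $\widetilde W_s=\begin{pmatrix}W_s&E_s\\U_s&V_s\end{pmatrix}$, with the original rows and columns first. Then $\|E_s\|,\|U_s\|\le\rho$. Let a hat denote restriction to the columns $F_s$. The square matrix $\hat V_s$ is within $\rho$ of $\Lambda I$, so its inverse has operator norm at most $2/\Lambda$. Set
$$(W'_s\;\;E'_s)=(W_s\;\;E_s)-\hat E_s\hat V_s^{-1}(U_s\;\;V_s).$$
These rows lie in the row space of $\widetilde W_s$ and vanish on $F_s$. That row space projects onto $\mathbb R^{F_s}$, so they have rank at most $\operatorname{rank}\widetilde W_s-|F_s|$. Also $\|W'_s-W_s\|\le2\rho^2/\Lambda$ and $\|E'_s\|\le4\rho$.

For each $f\in F$, select one appended row of $\widetilde W$ indexed by $f$, and collect these rows in a matrix $(U\;\;V)$. Then $\|U\|\le\rho$ and $\|V^{-1}\|_{\rm op}\le2/\Lambda$. The map $(w,e)\mapsto w-eV^{-1}U$ has an $|F|$-dimensional kernel, which lies in the joint row space of $\widetilde W$. Applying it to the rows of $(W'_s\;\;E'_s)$ gives matrices $W''_s$ whose joint rank is at least $|F|$ smaller than that of $\widetilde W$. The individual ranks do not increase. Thus $(W''_1,W''_2)\in\mathcal M(t)$, and $\|W''_s-W'_s\|\le8\rho^2/\Lambda$. ∎

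## 6 Widening a Coupled Network

Consider two indirect pairs of $H$ that share either their input or their output. For widths $\omega$, let $r_s$ be the minimum total width of a cut of the $s$-th pair. Let $r$ be the minimum total width of a set that is a cut of both. Since $\max(r_1,r_2)\le r\le r_1+r_2$, the triple
$$t(\omega)=(p,q,c)=(r-r_2,\ r-r_1,\ r_1+r_2-r)$$
is nonnegative. It depends only on the hidden widths.

**Lemma 10.** *Let $(i,j_1)$ and $(i,j_2)$ be distinct indirect pairs of $H$. As $W$ ranges over the matrices realizable in $H[\omega]$, the pair of blocks $(W[j_1,i],W[j_2,i])$ ranges over exactly the pairs of that format in $\mathcal M(t(\omega))$. For two pairs sharing their output, the same holds for the transposed blocks.*

*Proof.* Reversing all edges transposes $W$, so it suffices to prove the first statement. The three rank bounds follow by factoring through cuts.

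For the converse, temporarily give the blocks $i,j_1,j_2$ width $r$. A set of neurons separating blocks of $H[\omega]$ must contain all the blocks of a corresponding cut of $H$. By Menger's theorem, each of the ranks $r_1,r_2,r$ is therefore attained by putting weight 1 on suitable disjoint paths. A product of three nonzero minors is a nonzero polynomial in the weights, so some realizable pair $(W^*_1,W^*_2)$ attains all three ranks. Its row spaces have the form $F^*_0\oplus F^*_1$ and $F^*_0\oplus F^*_2$, where $F^*_0,F^*_1,F^*_2$ are independent spaces of dimensions $c,p,q$.

Let $(W_1,W_2)\in\mathcal M(p,q,c)$ have ranks $z_1,z_2$ and joint rank $z$. Its row spaces intersect in dimension $d=z_1+z_2-z$. We claim that they lie in $F_0+F_1$ and $F_0+F_2$ for spaces $F_0,F_1,F_2$ of dimensions at most $c,p,q$. If $d\ge c$, take $F_0$ to be a $c$-dimensional subspace of the intersection. Otherwise, enlarge the intersection by $\max(0,z_1-d-p)$ further basis vectors of the first row space and $\max(0,z_2-d-q)$ of the second. The resulting $F_0$ has dimension $d$, $z_1-p$, $z_2-q$ or $z-p-q$, each of which is at most $c$. In both cases the remaining basis vectors span suitable $F_1,F_2$.

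Choose $T$ so that right multiplication by $T$ maps each $F^*_s$ onto $F_s$. Then $W_s=L_sW^*_sT$ for some matrices $L_s$. Absorbing $T$ into the edges leaving block $i$, and $L_s$ into the edges entering block $j_s$, realizes $(W_1,W_2)$ with the original widths. ∎

**Theorem 11.** *There is an absolute constant $\gamma>0$ such that, for every coupled architecture $H$, Lin-NNT on the widenings of $H$ is NP-hard to approximate within $1+\gamma$.*

*Proof.* Fix a positive rational $\gamma\le\frac12\min(\gamma_1,\gamma_2,1)$.

*Padded instances.* Let $t=(p,q,c)$ have entries polynomial in $N$.

- If $q\ge N$ and $c\ge k$, pad the targets of Lemma 8 by $t-(0,N,k)$. We call this the *nested instance* for $t$.
- If $p,q\ge k$, write the target of Lemma 7 as $Y=W^*X$ with $W^*=(W^*_1\;W^*_2)$. Pad the transposes of $W^*_1,W^*_2$ by $t-(k,k,0)$, and transpose back to obtain $\widetilde W^*$. Extend $X$ to $\widetilde X$ by an identity matrix on the new inputs, and use the loss $\|(\widetilde W^*-\widetilde W)\widetilde X\|^2$. We call this the *separate instance* for $t$.

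The feasible set is $\mathcal M(t)$, transposed in the second case. A yes-instance still has loss at most $\theta$, by padding its solution.

Suppose a padded instance has a solution of loss below $(1+\gamma)\theta$. Since $\|\widetilde X^{-1}\|_{\rm op}\le2$, in both cases this solution is within $\rho=3\theta$ of the padded pair. Restricting it to the original rows and columns does not increase the loss. Lemma 9 then gives a feasible solution of the original instance, and increases the square root of the loss by at most $30\rho^2/\Lambda$. For $\Lambda=200\rho^2/\gamma$, the resulting loss is below $(1+2\gamma)\theta$. Hence padded no-instances have optimum at least $(1+\gamma)\theta$.

*Choosing widths.* It remains to realize one of these instances on a widening of $H$. Inputs and outputs not mentioned below get width 1 and all-zero data, so they do not affect the optimum. The mentioned ones get the widths required by the instance.

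Given two indirect pairs, regard $r_1,r_2,r$ as functions of nonnegative real hidden widths. They are continuous and homogeneous, and they are positive on positive widths. We will use the following fact.

$(\ast)$ If the pairs have different cuts, then $r_1\ne r_2$ for some positive widths.

Indeed, take a set that is a cut of only one pair. Give its neurons width 0 and all others width 1. One of $r_1,r_2$ is then 0 and the other is at least 1, and a small perturbation proves $(\ast)$.

By continuity and homogeneity, any strict inequalities among these functions that hold at positive widths also hold at some positive integer vector $\omega_0$. This vector depends only on $H$, and $t(N\omega_0)=N\,t(\omega_0)$.

*Case 1: (D1) fails.* By Lemma 2(a), two pairs $(i_1,j)$ and $(i_2,j)$ have different cuts. By $(\ast)$ and symmetry, we may assume $r_1<r_2$ at $\omega_0$. Then $q>0$ and $p+c=r_1>0$. Use the hidden widths $N\omega_0$. If $p>0$, Lemma 10 identifies the separate instance for $t(N\omega_0)$ with a training instance. Otherwise $c>0$, and Lemma 10 does the same for the nested instance, with the identity as input data and $(\widetilde Y_1^T\;\widetilde Y_2^T)$ as target.

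*Case 2: two pairs $(i,j_1)$ and $(i,j_2)$ have a common entrance neuron $u$ but different exits.* They have different cuts by Lemma 2(a). By $(\ast)$, we have $p+q>0$ for some positive widths.

Next, take paths from $u$ to $j_1$ and to $j_2$ that contain no other out-neighbor of $i$. Give their hidden neurons width 1 and all others width 0. Then $r_1,r_2\ge1$, while the hidden out-neighbors of $i$ form a common cut of total width 1. So $c\ge1$, and $c>0$ persists for nearby positive widths.

The open sets $\{p+q>0\}$ and $\{c>0\}$ are thus nonempty. They cover the positive orthant, because $p+q+c=r>0$. The orthant is connected, so they intersect. By symmetry, we obtain $\omega_0$ with $q>0$ and $c>0$. With hidden widths $N\omega_0$ and the identity as input data, Lemma 10 realizes the nested instance for $t(N\omega_0)$.

*Case 3: neither case applies.* Then (D1) holds and (D2) fails through its last requirement. So there are pairs $(i,j_1)$ and $(i,j_2)$ with equal exits, hence equal cuts, and an input $i'\in\mathrm{Dir}(j_2)\setminus\mathrm{Dir}(j_1)$. If $i'$ reaches $j_1$, then $(i',j_1)$ has these same cuts, by (D1) and Lemma 2(b).

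Give all hidden blocks width $N$, and take a cut of minimum total width $r\ge N$. Use the nested instance for $(0,N,r)$, with target $\widetilde Y_s$ at block $j_s$. The data at block $i$ is the identity. The rows of the data at block $i'$ are a basis of $L$, extended by zeros.

For arbitrary weights, each of the $r$ neurons in the cut has a vector of values on the samples. Let $Z$ be the span of these vectors. The rows predicted at $j_1$ lie in $Z$, and those predicted at $j_2$ lie in $Z+L$. The predictions therefore belong to $\mathcal M(0,N,r)$, and a no-instance has loss at least $(1+\gamma)\theta$.

In a yes-instance, the padded solution from Lemma 8 has the form $(W_1,W_2+W')$, where $(W_1,W_2)\in\mathcal M(0,0,r)$ and the rows of $W'$ lie in $L$. The two pairs have $t(\omega)=(0,0,r)$, so Lemma 10 realizes $(W_1,W_2)$ from block $i$. The edges from block $i'$ to block $j_2$ produce $W'$, and all other edges leaving block $i'$ get weight 0. The loss is at most $\theta$. ∎

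A scalable class that contains a coupled architecture contains all of its widenings. Theorems 4 and 11 therefore give our main result.

**Theorem 12 (Dichotomy).** *There is an absolute constant $\gamma>0$ such that the following holds for every scalable class $\mathcal C$ of architectures.*

- *If every member of $\mathcal C$ is decoupled, then Lin-NNT is polynomial-time solvable on $\mathcal C$.*
- *Otherwise, Lin-NNT on $\mathcal C$ is NP-hard to approximate within $1+\gamma$.*

*For the class of widenings of a given architecture $H$, one can decide which case holds in time polynomial in the size of $H$.*

*Remark.* Unless P = NP, the factor $1+\gamma$ cannot be replaced by an arbitrary constant, because the private-head diagram has a 2-approximation. Replace $Y$ by its least-squares fit, truncate this to rank $\omega(h_1)$, and then truncate the rows of $y_1$ to rank $\omega(h_2)$. The three residuals are mutually orthogonal, and each truncation costs at most $\mathrm{opt}$ minus the least-squares loss.

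## 7 Training Narrow and Tree-Like Networks

The hidden widths in Theorem 11 grow with the instance. This is unavoidable, as we show using the following result of Grigoriev and Pasechnik (2005, Theorem 1.2). Let $Q:\mathbb R^n\to\mathbb R^\kappa$ have coordinates of degree at most 2, and let $f$ be a polynomial of degree $d$, both with integer coefficients. Then one can compute, as algebraic numbers, a point in every connected component of $\{f\circ Q=0\}$. The running time is $(dn)^{O(\kappa)}$ times a polynomial in the bit size.

**Theorem 13.** *Suppose an architecture has $h\ge1$ hidden neurons and $s$ distinct sets $\mathrm{Dir}(j)$. In time $\mathcal L^{O(sh^2)}$, one can decide exactly whether loss at most a given rational $\theta$ is attainable, and find such weights if it is.*

*Proof.* Let $a$ be the weights between hidden neurons, and let $t_{uv}(a)$ be the total weight of the $u$–$v$ paths. This polynomial has degree less than $h$. Let $\alpha_u$ be the vector of weights from the inputs to $u$, and $\beta_v$ the vector of weights from $v$ to the outputs, with zeros for absent edges.

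Partition the outputs into $s$ sets $\sigma$ according to $\mathrm{Dir}(j)$. Let $\Pi_\sigma$ project onto the orthogonal complement of the rows of $X_{\mathrm{Dir}(\sigma)}$. With optimal weights on the direct edges, the loss is
$$\sum_\sigma\Big\|Y_\sigma\Pi_\sigma-\sum_{u,v}t_{uv}(a)\,\beta_{v,\sigma}\,\alpha_u^TX\Pi_\sigma\Big\|^2.$$
This is a polynomial of degree $O(h)$ in the entries of $a$ and the $O(sh^2)$ quadratic forms
$$\beta_{v,\sigma}^TY_\sigma\Pi_\sigma X^T\alpha_u,\qquad\beta_{v,\sigma}^T\beta_{v',\sigma},\qquad\alpha_u^TX\Pi_\sigma X^T\alpha_{u'}.$$
Clear denominators and apply the cited theorem to the equation $\mathrm{loss}+z^2-\theta=0$, where $z$ is a new variable. The direct weights are recovered by least squares. ∎

Since $s$ is at most the number of outputs, binary search on $\theta$ and rounding solve the case of constantly many non-input neurons, which Brand et al. left open. If there are no direct pairs, then $s=1$ and the number of outputs may be unbounded too. The number $s$ is also bounded on the widenings of any fixed diagram. Some restriction on $s$ is needed, because $h=1$ and $X=I$ already captures rank-one approximation with missing entries (Gillis and Glineur, 2011).

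Bounded treewidth, by contrast, does not help. The following encoding of arithmetic by parallel vectors, in the tradition of von Staudt, also lowers the three outputs of Abrahamsen et al. (2021) to two.

**Theorem 14.** *Deciding whether zero loss is attainable is ∃ℝ-complete for architectures with one hidden layer, two outputs and treewidth at most two.*

*Proof.* Membership is due to Abrahamsen et al. (2021). We reduce from the ∃ℝ-complete problem of solving systems of real equations of the forms $s=1$, $s+t=u$ and $st=u$ (see Schaefer and Štefankovič, 2017).

Each hidden neuron has two private inputs and is joined to both outputs. The underlying graph is $K_{2,h}$ with pendant vertices, so it has treewidth at most two. A matrix with columns $w_i\in\mathbb R^2$ is realizable exactly when the two columns belonging to each hidden neuron are linearly dependent. We write $w\parallel w'$ for linear dependence.

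At zero loss, a sample $(x,y)$ imposes the equation $\sum_ix_iw_i=y$. We can therefore introduce a vector unknown as one column of a new hidden neuron, and impose rational affine equations on such unknowns. We can also require two affine expressions to be dependent, by equating them with the two columns of another new hidden neuron.

For each variable $s$, introduce vectors $a_s,b_s$ and require
$$a_s\parallel(1,0),\qquad b_s\parallel(0,1),\qquad a_s+b_s\parallel(1,1).$$
These conditions say exactly that $a_s=(s,0)$ and $b_s=(0,s)$ for some real $s$. Encode $s=1$ by $a_s=(1,0)$, and $s+t=u$ by $a_s+a_t=a_u$. Encode $st=u$ by $a_s+b_u\parallel(1,0)+b_t$, which reads $(s,u)\parallel(1,t)$. Zero loss is attainable if and only if the system has a solution. ∎

## 8 Concluding Remarks

On scalable classes, two graph conditions separate polynomial-time training of linear networks from constant-factor inapproximability. The dichotomy concerns worst-case widths and data. Particular widenings of a coupled diagram can still be easy, for instance when they come with an untangling or have few hidden neurons. Three questions remain.

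1. Which coupled diagrams admit a constant-factor approximation?
2. For which diagrams can one decide in polynomial time whether zero loss is attainable?
3. Does a dichotomy persist when some blocks have fixed width and only the others may grow?
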